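\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Hmax}{H_{F,\max}}
\newcommand{\Lpsi}{L_{\psi,\max}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title{A short proof of the convergence rates of coordinate projected
gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the sublinear,
linear and superlinear rates that Chorobura, Lupu and Necoara obtained
for cyclic coordinate projected gradient descent under the
Kurdyka--{\L}ojasiewicz (KL) property. It rests on one inequality for a
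cycle of the method and one chord inequality for a concave power. The
latter replaces both the recurrence lemma quoted in the original proof
and the case distinction of the standard KL analysis, and it sharpens
the original sublinear bound. We recover the original estimates word for
word when the KL constant is taken large enough. For a prescribed KL
constant we prove them with three corrections, and we show by examples
that none of these can be omitted.
\end{abstract}

\section{INTRODUCTION}
\noindent In this paper we revisit the analysis of the Coordinate
Projected Gradient Descent (CPGD) algorithm of \cite{CLN} for the problem
\begin{equation}\label{eq:prob}
  \min_{x\in\R^n} F(x):=f(x)+\psi(x)+\phi(x).
\end{equation}
Here $\nabla f$ is Lipschitz along blocks of coordinates, the curvature
of $\psi$ may grow polynomially, and $\phi$ is the indicator of a product
of closed convex sets. Neither $f$ nor $\psi$ has to be convex or
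separable. The main result of \cite{CLN}, Theorem~3 there, gives explicit
rates for the function values in terms of the KL exponent.

\medskip
\noindent\textit{Previous work}. The stepsize of CPGD comes from the
unconstrained method in \cite{CN}. Its analysis in \cite{CLN} uses four
lemmas: a descent estimate, obtained from two nested mean value
arguments; a subgradient estimate; a description of the limit points,
based on square summability of the steps and on semicontinuity; and a
lemma on scalar recurrences, whose only nontrivial case is quoted from
Nesterov \cite[Lemma~11]{Nes}.

Pairing a descent estimate with a subgradient estimate is the scheme of
\cite{AB,ABS}, applied to cyclic methods in \cite{BST,CSWD}. We keep this
scheme, and our subgradient is the one used in \cite{BST,CLN}. In the
general KL theory, the sublinear rate is obtained by showing that a
negative power of the error grows linearly. The usual argument, going
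back to \cite{AB}, introduces a threshold for the ratio of two consecutive
errors, treats one case by comparison with an integral and the other
separately, and then reconciles the constants; see
\cite[Theorem~4]{FGP}, \cite[Lemma~B.1]{DMP} and \cite[Theorem~2]{BMMN}.
We use the same negative power, but need no threshold, integral or cases.

\medskip
\noindent\textit{Contributions}. This paper simplifies the proof and makes
the statement precise:\\
(i) We reduce the analysis of the algorithm to Lemma~\ref{lem:cycle}. The
root in the stepsize rule is read as a radius within which the curvature
of $\psi$ is bounded, so descent takes one integration. No lemma on limit
points is needed, since $F$ is continuous on its closed domain.\\
(ii) We solve the sublinear recurrence in two lines, \eqref{eq:ratio} and
\eqref{eq:chord}. The result implies Nesterov's estimate, so the proof
quotes no convergence result.\\
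(iii) The KL constant may always be enlarged, so \cite[Theorem~3]{CLN}
has two readings. For a suitably large constant we prove it exactly as
printed (Corollary~\ref{cor:printed}). For a prescribed constant it is
false as printed, and we prove a corrected version
(Theorem~\ref{thm:main}).

\medskip
\noindent\textit{Content}. Section~II fixes the setting. Section~III
recalls the algorithm and derives the rates. Section~IV justifies the
corrections. The two lemmas are proved in the Appendix.

\section{Preliminaries}
\noindent Split $x\in\R^n$ into blocks $x^{(i)}=U_i^Tx\in\R^{n_i}$,
$i=1:N$, where $[U_1,\dots,U_N]$ is a permutation matrix. Norms are
Euclidean. We write $h=f+\psi$ and $\nabla_i=U_i^T\nabla$.

\begin{assumption}\label{ass:1}
The data of \eqref{eq:prob} satisfy, for $i=1:N$:\\
A.1: $f$ is differentiable and, for all $x\in\R^n$, $d\in\R^{n_i}$,
\[
  \|\nabla_i f(x+U_id)-\nabla_i f(x)\|\le L_i(x^{\neq i})\|d\|,
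\]
where $L_i(x^{\neq i})$ may depend on the other blocks of $x$.\\
A.2: $\psi$ is of class $C^2$ and, for some $p\ge1$ and
$H_{\psi_i}\ge0$,
\[
  U_i^T\nabla^2\psi(y)U_i\preceq H_{\psi_i}\|y\|^p I
  \qquad\forall y\in\R^n.
\]
A.3: $\phi$ is the indicator of $Q=\prod_{i=1}^N Q_i$, with each
$Q_i\subseteq\R^{n_i}$ nonempty, closed and convex.
\end{assumption}

\noindent This is weaker than Assumption~1 of \cite{CLN}, which bounds
the norm of the Hessian block and also requires a minimizer.

For a closed convex set $C$ and $y\in C$, let
$\Nc_C(y)=\{v:\langle v,y'-y\rangle\le0\ \forall y'\in C\}$. We use two
textbook facts \cite{RW}: the characterization of the projection,
\begin{equation}\label{eq:proj}
  y=\proj_C(w)\iff w-y\in\Nc_C(y),
\end{equation}
and, for $h\in C^1$ and $x\in Q$, the formula for the limiting
subdifferential,
\begin{equation}\label{eq:subdiff}
  \partial F(x)=\nabla h(x)+\textstyle\sum_{i=1}^N U_i\,\Nc_{Q_i}(x^{(i)}).
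\end{equation}
Put $S_F(x)=\dist(0,\partial F(x))$. We take the KL property \cite{BDL}
in the form used in \cite{CLN}.

\begin{definition}
Let $F$ equal a constant $F_*$ on a compact set $\Omega\subseteq Q$. Then
$F$ has the KL property on $\Omega$, with exponent $q>0$ and constant
$\sigma_q>0$, if for some $\delta,\epsilon>0$
\begin{equation}\label{eq:kl}
  F(x)-F_*\le\sigma_q S_F(x)^q
\end{equation}
whenever $\dist(x,\Omega)\le\delta$ and $F_*<F(x)<F_*+\epsilon$.
\end{definition}

\section{Coordinate projected gradient algorithm}
\noindent Let $x_{k,i}$ be the point whose first $i$ blocks are those of
$x_{k+1}$ and whose other blocks are those of $x_k$. Thus $x_{k,0}=x_k$
and $x_{k,N}=x_{k+1}$. The method of \cite{CLN} reads as follows.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm CPGD.} Start from $x_0\in Q$. For $k\ge0$ and
$i=1:N$, put $z=x_{k,i-1}$, $g=\nabla_i h(z)$, $\ell=L_i(z^{\neq i})$.

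\noindent 1. Pick $\eta_{k,i}>0$ and define
\[
  H(\alpha)=\frac{\ell+\eta_{k,i}}{2}
  +2^{p-1}H_{\psi_i}\big(\|z\|^p+\alpha^p\big).
\]
2. Find $\alpha\ge0$ with $\alpha H(\alpha)=\|g\|$ and set
$H_{k,i}=H(\alpha)$.

\noindent 3. Set
$x_{k+1}^{(i)}=\proj_{Q_i}\big(x_k^{(i)}-g/H_{k,i}\big)$.
\smallskip\hrule
\medskip

\noindent The root in step 2 exists and is unique, since
$\alpha H(\alpha)$ increases strictly and continuously from $0$ to
$\infty$. The next conditions are part of Assumption~2 of \cite{CLN}.

\begin{assumption}\label{ass:2}
The sequence $(x_k)_{k\ge0}$ is bounded, and $\nabla f$ is Lipschitz on
bounded sets.
\end{assumption}

\noindent The closed convex hull $K$ of all the points $x_{k,i}$ is then
compact. Let $L$ be a Lipschitz constant of $\nabla f$ on $K$ and let
$\Lpsi=\max_{i,\,x\in K}\|U_i^T\nabla^2\psi(x)\|$. Each $\nabla_i h$ is
Lipschitz on $K$ with constant $\Lambda=L+\Lpsi$. With
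$\eta_{\min}=\inf_{k,i}\eta_{k,i}$ and $\Hmax=\sup_{k,i}H_{k,i}$, set
\begin{equation}\label{eq:D}
  D=\frac{\eta_{\min}}{2\big(\Hmax+\sqrt N\Lambda\big)^2}.
\end{equation}
If $\eta_{\min}=0$ or $\Hmax=\infty$, then $D=0$ and the estimates below
only express monotonicity.

\begin{lemma}\label{lem:cycle}
Under Assumptions \ref{ass:1} and \ref{ass:2}, for all $k\ge0$,
\[
  F(x_k)-F(x_{k+1})\ge D\,S_F(x_{k+1})^2 .
\]
\end{lemma}

\noindent The second lemma sharpens \cite[Lemma~11]{Nes}, whose bound has
$\theta\ln(1+u)$ in place of $\beta$.

\begin{lemma}\label{lem:rec}
Let $q\in(0,2)$, $c\ge0$, and let the numbers $\Delta_k\ge0$ satisfy
\begin{equation}\label{eq:rec}
  \Delta_k\ge\Delta_{k+1}+c\,\Delta_{k+1}^{2/q}
\end{equation}
for all $k\ge0$. Put $a=\frac{2-q}{q}$, $\theta=\frac{2-q}{2}$,
$u=c\Delta_0^a$ and $\beta=(1+u)^\theta-1$. Then
$\Delta_k\le\Delta_0(1+k\beta)^{-1/a}$ for all $k\ge0$.
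\end{lemma}

\noindent Both proofs are in the Appendix. Let $\Omega(x_0)$ be the set
of limit points of $(x_k)_{k\ge0}$. As for any bounded sequence, it is
nonempty and compact, and $\dist(x_k,\Omega(x_0))\to0$. On the closed set
$Q$ the function $F=h$ is continuous. By Lemma~\ref{lem:cycle}, $F(x_k)$
therefore decreases to a finite limit $F_*$, and $F=F_*$ on
$\Omega(x_0)$. From now on $\Delta_k=F(x_k)-F_*$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold and that $F$
has the KL property on $\Omega(x_0)$ with exponent $q$ and constant
$\sigma_q$. Then there is $k_0\ge0$ such that \eqref{eq:kl} holds at
every $x_k$ with $k>k_0$, and one may take $k_0=0$ if $\sigma_q$ is large
enough. For any such $k_0$, for $c=D\sigma_q^{-2/q}$ and for all
$k>k_0$:\\
(i) For $0<q<2$, with $u=c\,\Delta_{k_0}^{(2-q)/q}$,
\begin{align*}
  \Delta_k&\le\frac{\Delta_{k_0}}
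  {\Big(1+(k-k_0)\big[(1+u)^{\frac{2-q}{2}}-1\big]\Big)^{\frac{q}{2-q}}}\\
  &\le\frac{\Delta_{k_0}}
  {\Big(1+\frac{2-q}{2}(k-k_0)\ln(1+u)\Big)^{\frac{q}{2-q}}}.
\end{align*}
(ii) For $q=2$,
\[
  \Delta_k\le\Big(\frac{\sigma_2}{\sigma_2+D}\Big)^{k-k_0}\Delta_{k_0}.
\]
(iii) For $q>2$, either $\Delta_k=0$ or
\[
  \Delta_k\le\frac{\Delta_{k-1}}{1+c\,\Delta_k^{(2-q)/q}}.
\]
\end{theorem}

\begin{proof}
Inequality \eqref{eq:kl} is trivial at $x_k$ if $\Delta_k=0$. Since
$\Delta_k\to0$ and $\dist(x_k,\Omega(x_0))\to0$, it fails for at most
finitely many $k$. If $S_F(x_k)=0$, then by \eqref{eq:proj} and
\eqref{eq:subdiff} no block ever moves again, so $\Delta_k=0$. Hence
$S_F(x_k)>0$ at each failure, and enlarging $\sigma_q$ removes them all.

For $k\ge k_0$, Lemma~\ref{lem:cycle} and \eqref{eq:kl} at $x_{k+1}$ give
\eqref{eq:rec}, whatever the value of $q$. Rearranged, this is (iii).
Iterated with $q=2$, it is (ii). Lemma~\ref{lem:rec}, started at $k_0$,
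gives the first bound in (i), and $e^y-1\ge y$ gives the second.
\end{proof}

\noindent The estimates printed in \cite[Theorem~3]{CLN} are (ii), (iii)
and, for $1<q<2$, the second bound in (i), all with $k_0=0$ and with $D$
replaced by
\[
  D_0=\frac{\eta_{\min}}{2\big(4NL^2+4N\Lpsi^2+2\Hmax\big)}.
\]
In $D_0$, the constants $L$ and $\Lpsi$ are computed on the convex hull
of the points $x_k$ only.

\begin{corollary}\label{cor:printed}
Under the hypotheses of Theorem~\ref{thm:main}, the estimates of
\cite[Theorem~3]{CLN} hold as printed, for all $k\ge1$, for every
sufficiently large KL constant.
\end{corollary}

\begin{proof}
Take a KL constant $\sigma$ that allows $k_0=0$. Every
$\sigma_q\ge\sigma$ is again a KL constant. Since $D=0$ forces $D_0=0$,
we have $D_0\sigma_q^{-2/q}\le D\sigma^{-2/q}$ for large $\sigma_q$. The
bounds (i)--(iii) depend on $D$ and the KL constant only through $c$, and
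they remain true when $c\ge0$ is decreased.
\end{proof}

\section{Examples}
\noindent This section is not needed for the proof. Since
\[
  (\Hmax+\sqrt N\Lambda)^2\le4NL^2+4N\Lpsi^2+2\Hmax^2,
\]
Theorem~\ref{thm:main} implies the printed estimates for any
\emph{prescribed} KL constant, after three corrections: $\Hmax$ is
squared in $D_0$, the count starts at $k_0$, and $L$ and $\Lpsi$ are
computed on $K$. We show that (ii) fails if any one of them is omitted.

In all examples $\psi\equiv0$, $Q=\R^n$, the blocks are scalar, $L_i=1$,
and we run cyclic gradient descent with a constant stepsize $1/H$, where
$H\ge1$. Such a run, if bounded, is a run of CPGD under the hypotheses of
\cite{CLN}. Indeed, take $p=1$, a small $H_{\psi_i}=\gamma>0$ and
\[
  \eta_{k,i}=2H-1-2\gamma\big(\|z\|+\|g\|/H\big).
\]
Then $\alpha=\|g\|/H$ and $H_{k,i}=H$, and $\eta_{\min}\to2H-1$ as
$\gamma\to0$. The violations below are strict, so we may compute with
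$\eta_{\min}=2H-1$.

\medskip
\noindent\textit{Example 1 (the square)}. Let $f(x)=x^2/2$, $H=10$ and
$x_0=1$. Then \eqref{eq:kl} holds everywhere with $\sigma_2=1/2$, and
$\Delta_k=0.81^k\Delta_0$. But $D_0=19/48$ would give the factor
$24/43<0.81$.

\medskip
\noindent\textit{Example 2 (the index $k_0$)}. Let $f(x)=1-\cos x$, $H=1$
and $x_0\in(0,\pi)$. Then $x_{k+1}=x_k-\sin x_k$ decreases to $0$. As
$1-\cos x\le\sin^2x$ for $|x|\le\pi/2$, we may take $\sigma_2=1$. Here
$D_0=1/12$ for every $x_0$, while $\Delta_1/\Delta_0\to1$ as $x_0\to\pi$.

\medskip
\noindent\textit{Example 3 (the set $K$)}. We use the quadratic of Sun
and Ye \cite{SY}: $f(x)=\frac12x^TAx$ with
$A=(1-\mu)\mathbf 1\mathbf 1^T+\mu I$ and small $\mu>0$. Take $n=N=12$
and $H=1$. Inequality \eqref{eq:kl} holds everywhere with
$\sigma_2=1/(2\mu)$. A step replaces one coordinate by $-(1-\mu)$ times
the sum of the others. Let $\zeta$ be the root of
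\[
  \zeta^{11}+(1-\mu)(1+\zeta+\dots+\zeta^{10})=0
\]
that tends to $e^{\mathrm i\pi/6}$ as $\mu\to0$, and let
$b=(\zeta^j)_{j=1}^{12}$. Then $x_k=\operatorname{Re}(\zeta^{12k}b)$ is a
run of the method. Multiplying the equation by $(\zeta-1)\zeta^{-12}$
gives $\zeta^{-12}=1+\frac{\mu}{1-\mu}(1-\zeta^{-1})$, and so
\begin{equation}\label{eq:zeta}
  |\zeta|^{-24}=1+(2-\sqrt3)\mu+o(\mu).
\end{equation}
For small $\mu$ the vectors $\operatorname{Re}b$ and
$\operatorname{Im}b$ are independent. Hence $\Delta_k$ lies between two
positive multiples of $|\zeta|^{24k}$. These vectors span a plane that
contains every $x_k$ and tends to a plane orthogonal to $\mathbf 1$. The
Lipschitz constant of $\nabla f$ on it thus tends to $0$, and
$D_0\to1/4$. Estimate (ii) with $D_0$ would force
$|\zeta|^{-24}\ge1+\mu/2+o(\mu)$, contrary to \eqref{eq:zeta}.

\section{CONCLUSIONS}
\noindent The three KL rates of CPGD follow from one recurrence. A single
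normal vector per block yields that recurrence, and concavity solves it
in the sublinear regime. The argument needs only an upper bound on the
curvature of $\psi$. Lemma~\ref{lem:rec} does not involve the algorithm,
so it can replace the usual case distinction for any method that
satisfies \eqref{eq:rec}.

\section*{APPENDIX}
\noindent\textit{Proof of Lemma \ref{lem:cycle}:} Fix $k$ and put
$d_i=x_{k+1}^{(i)}-x_k^{(i)}$ and $s=\|x_{k+1}-x_k\|$. For block $i$, let
$z,g,\ell,\alpha$ be as in the algorithm and let
$M=2^{p-1}H_{\psi_i}(\|z\|^p+\alpha^p)$. By \eqref{eq:proj},
\[
  v_i:=-g-H_{k,i}d_i\in\Nc_{Q_i}(x_{k+1}^{(i)}).
\]
Testing this at $x_k^{(i)}\in Q_i$ and using $\|g\|=H_{k,i}\alpha$ gives
\begin{equation}\label{eq:test}
  H_{k,i}\|d_i\|^2\le-\langle g,d_i\rangle\le H_{k,i}\,\alpha\|d_i\|.
\end{equation}
So $\|d_i\|\le\alpha$, and every $y\in[z,z+U_id_i]$ satisfies
$H_{\psi_i}\|y\|^p\le H_{\psi_i}(\|z\|+\alpha)^p\le M$. By A.1 and A.2,
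for $t\in[0,1]$,
\[
  \frac{\mathrm d}{\mathrm dt}\,h(z+tU_id_i)
  \le\langle g,d_i\rangle+t(\ell+M)\|d_i\|^2 .
\]
Integrate, and use \eqref{eq:test} and
$H_{k,i}=\frac{\ell+\eta_{k,i}}2+M$:
\begin{align*}
  h(x_{k,i-1})-h(x_{k,i})
  &\ge\Big(H_{k,i}-\frac{\ell+M}{2}\Big)\|d_i\|^2\\
  &\ge\frac{\eta_{\min}}{2}\|d_i\|^2 .
\end{align*}
Summing over $i$ gives
$F(x_k)-F(x_{k+1})\ge\frac{\eta_{\min}}{2}s^2$.

By \eqref{eq:subdiff}, the vector $\nabla h(x_{k+1})+\sum_iU_iv_i$ lies
in $\partial F(x_{k+1})$. Its $i$th block is
\[
  \big[\nabla_ih(x_{k+1})-\nabla_ih(x_{k,i-1})\big]-H_{k,i}d_i .
\]
Each bracket has norm at most $\Lambda s$, because both points lie in $K$
and $\|x_{k+1}-x_{k,i-1}\|\le s$. Hence
$S_F(x_{k+1})\le(\sqrt N\Lambda+\Hmax)s$, and the claim follows from
\eqref{eq:D}. \hfill$\square$

\medskip
\noindent\textit{Proof of Lemma \ref{lem:rec}:} The sequence is
nonincreasing and the claim is trivial for its zero terms, so we consider
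only its positive terms. Put $w_k=(\Delta_0/\Delta_k)^a\ge1$ and
$t=\Delta_{k+1}/\Delta_k\le1$. Divide \eqref{eq:rec} by $\Delta_k$ and
use $t\ge t^{2/q}$:
\begin{equation}\label{eq:ratio}
  1\ge t+\frac{u}{w_k}\,t^{2/q}\ge\Big(1+\frac{u}{w_k}\Big)t^{2/q}.
\end{equation}
On $[0,1]$ the concave function $\tau\mapsto(1+u\tau)^\theta$ lies above
its chord $1+\beta\tau$. Since $a=2\theta/q$, we obtain
\begin{equation}\label{eq:chord}
  \frac{w_{k+1}}{w_k}=t^{-a}\ge\Big(1+\frac{u}{w_k}\Big)^{\theta}
  \ge1+\frac{\beta}{w_k}.
\end{equation}
Thus $w_{k+1}\ge w_k+\beta$. As $w_0=1$, we get $w_k\ge1+k\beta$, which
is the claim. \hfill$\square$

\end{document}
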